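\documentclass[final,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\one{{\mathbf 1}}
\def\dmin{d_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{An Elementary Analysis of the Fiedler Value for \\ HodgeRank with Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When items are ranked from randomly sampled pairwise comparisons, the stability of the HodgeRank estimator is governed by the Fiedler value $\lambda_2$ of the comparison graph. Osting, Xiong, Xu and Yao proved that at average degree $d=p_0\log n$, with $p_0>1$, sampling \emph{with} and \emph{without} replacement both give $\lambda_2=a(p_0)d+O(\sqrt d)$ with high probability, for an explicit constant $a(p_0)$. Their proof rests on an $O(\sqrt d)$ bound for the adjacency matrix, obtained by the Kahn--Szemer\'edi method. We show that a crude $o(d)$ bound is enough, because vertices of low degree lie far apart, and we prove the crude bound by one union bound over sign vectors. The resulting proof is short, treats both schemes at once, and uses no probabilistic inequality beyond those of Markov and Chebyshev. It also gives the smaller error term $O(\log d)$.
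\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A crowdsourced ranking study can rarely afford to compare every pair of its $n$ items, so it is common to draw $m$ pairs at random, \emph{with} or \emph{without} replacement. HodgeRank \cite{Hodge} turns the answers into scores by solving a linear system in the Laplacian $L$ of the comparison graph. Noise in the right-hand side is amplified by at most $1/\lambda_2$, where the \emph{Fiedler value} $\lambda_2$ is the second smallest eigenvalue of $L$. A sampling scheme can therefore be judged by the Fiedler value it produces.

Building on \cite{KOvB}, Osting, Xiong, Xu and Yao \cite[Theorem 1]{OXXY} determined $\lambda_2$ for both schemes, up to an error $O(\sqrt d)$, when the average degree $d=2m/n$ equals $p_0\log n$ for a constant $p_0>1$. They write $L=D-A$, with $D$ the degree matrix and $A$ the adjacency matrix, and use
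\begin{equation}\label{eq:old}
\lambda_2\ \ge\ \dmin-\max_{x\perp\one,\ \|x\|=1}x^TAx,
\end{equation}
where $\dmin$ is the minimal degree. The hard step is to show that the maximum is $O(\sqrt d)$. It takes a net on the sphere, a division into light and heavy couples, a discrepancy property, and the case analysis of heavy couples quoted from \cite{FO}.

Our purpose is to prove the theorem without this step. Inequality \eqref{eq:old} treats every vertex as though it had the minimal degree. In fact, nearly all degrees exceed $\dmin$ by a constant multiple of $d$, and on those vertices any error of size $o(d)$ is harmless. The remaining vertices are the centers of disjoint stars, whose contribution can be computed directly. This leads to the following simplifications.
\begin{enumerate}
\item[i)] Only an $o(d)$ estimate for the adjacency matrix is needed. We prove it from scratch, with no net on the sphere, no case analysis, no moment computation, and no bound on the maximal degree.
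\item[ii)] Since $\lambda_2$ is monotone in the edge set, both schemes can be placed between two models with independent edges. No covariance of degrees has to be estimated.
\end{enumerate}

\bigskip

\textbf{Outline}. Section \ref{sec:related} describes earlier proofs and the ideas we borrow. Section \ref{sec:analysis} gives the main argument and states the theorem. The probabilistic lemmas and the theorem are proved in \ref{proof}, after some closing comments in Section \ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

\subsection{The Fiedler value of random graphs}

For the Erd\H{o}s--R\'enyi graph $G(n,p)$, the estimate studied here is due to Kolokolnikov, Osting and von Brecht \cite{KOvB}. It was carried over to sampling with replacement in \cite{OXXY}, and to random simplicial complexes by Fountoulakis and Przykucki \cite{FP}. All three rely on the work of Feige and Ofek \cite{FO}. Rivier \cite[Chapter 3]{Rivier} makes a finer study of the correspondence between small Laplacian eigenvalues and small degrees; see also the account in \cite{DR}. In view of that work we claim no priority for the smaller error term. Our contribution is the short proof.

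\subsection{Estimates for the adjacency matrix}

The $O(\sqrt d)$ bound of \cite{FO} adapts the method of Kahn and Szemer\'edi \cite{FKS}. Lucca and Pesenti \cite{LP} have recently given a more systematic form of that method for tensors in a sparser regime. The $O(\sqrt d)$ bound can also be deduced from the norm estimates of Seginer \cite{Seginer} or of Bandeira and van Handel \cite{BvH}, which moves the difficulty into the moment arguments behind those theorems. The matrix Chernoff inequality applies directly to $L$ \cite[Section 5.3]{Tropp}, but it loses a factor of two in the exponent. It requires $p_0>2$ and misses the constant $a(p_0)$. None of these results is used below.

\subsection{Sign vectors and low-degree vertices}

Our proof combines two known ideas. The first, due to Bilu and Linial \cite[Lemma 3.3]{BL}, is to control a quadratic form by its values on discrete vectors and by its row sums, grouping the coordinates of a general vector by size. Butler \cite{Butler} gives a degree-weighted version. The second half of the proof of Lemma \ref{lm:crude} is a coarse form of this reduction. By itself it is too lossy to give $O(\sqrt d)$.

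The second idea is that vertices of low degree are neither adjacent nor share a neighbor, so that a test vector can usefully be split along them. Hoffman, Kahle and Paquette \cite[Section 4]{HKP} do this for the normalized Laplacian, and theirs is the argument closest to our Lemma \ref{lm:main}. They use the splitting in addition to the Kahn--Szemer\'edi bound, in order to go below the connectivity threshold. We use it to dispense with that bound.

The comparison of random graph models by monotonicity is standard \cite{JLR}. So is the device of making degrees independent by counting only the edges that leave a small set; see, \emph{e.g.}, \cite{ABH}.

\section{Analysis of sampling methods}\label{sec:analysis}

For a loopless multigraph on $\{1,\dots,n\}$, let $A_{ij}$ be the number of edges joining $i$ and $j$. Put $d_i=\sum_jA_{ij}$, $D=\mathrm{diag}(d_i)$ and $L=D-A$. Then
\[
\lambda_2=\min_{x\perp\one,\ \|x\|=1}x^TLx,\qquad x^TLx=\sum_{i<j}A_{ij}(x_i-x_j)^2 .
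\]
Thus adding edges cannot decrease $\lambda_2$, and the test vectors $e_i-\one/n$ give Fiedler's bound
\begin{equation}\label{eq:fiedler}
\lambda_2\le \frac{n}{n-1}\,\dmin .
\end{equation}

Fix $p_0>1$, and let $d=p_0\log n$ and $m=nd/2$, rounded to an integer. Throughout, $n$ is sufficiently large, and implied constants depend only on $p_0$. The function
\[
h(r)=1-r+r\log r
\]
decreases strictly from $1$ to $0$ on $(0,1)$. We may therefore define constants $0<a<b<1$ by
\begin{equation}\label{eq:ab}
p_0h(a)=1,\qquad p_0h(b)=2/3 .
\end{equation}
The first equation reads $p_0-1=ap_0(1-\log a)$, so $a$ is the constant $a(p_0)$ of \cite{KOvB,OXXY}.

\subsection{Random sampling schemes}

The two schemes select $m$ of the $\binom n2$ pairs uniformly at random:
\begin{enumerate}
\item $G_0(n,m)$ is the multigraph obtained by sampling \emph{with} replacement;
\item $G(n,m)$ is the simple graph obtained by sampling \emph{without} replacement.
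\end{enumerate}
To construct them together, let copies of each pair arrive at the times of a Poisson process of rate one, independently for different pairs. The first $m$ arrivals form $G_0(n,m)$, and the first $m$ distinct pairs form $G(n,m)$. We compare these with two graphs whose edges are independent:
\begin{itemize}
\item $G_-$ is the simple graph of pairs that have arrived by time $(d-1)/n$. It is distributed as $G(n,p)$ with $p=1-e^{-(d-1)/n}$, so $d-2\le np\le d$.
\item $G_+$ is the multigraph of all arrivals up to time $(d+1)/n$. Its edge multiplicities are independent Poisson variables of mean $(d+1)/n$.
\end{itemize}
The number of arrivals by the first of these times is Poisson with mean $m-n/2+O(d)$. The number of distinct pairs by the second is binomial with mean $m+n/2+O(d^2)$. Both variances are $O(nd)$. By Chebyshev's inequality, $m$ lies between the two numbers with probability $1-O(d/n)$, and then
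\begin{equation}\label{eq:sandwich}
G_-\subseteq G\subseteq G_+\qquad\text{for both } G=G_0(n,m)\text{ and }G=G(n,m).
\end{equation}

\subsection{Fiedler value and minimal degree}

In this subsection all matrices and degrees are those of $G_-$. The following lemma takes the place of \eqref{eq:old}.

\begin{lem}\label{lm:main}
With probability $1-O(n^{-1/4})$,
\[
\lambda_2(G_-)\ge\min\{\dmin(G_-),\,ad\}-O(1).
\]
\end{lem}

It rests on two facts, proved in \ref{proof}. The first is the crude estimate for the adjacency matrix, and the second describes the vertices of low degree.

\begin{lem}\label{lm:crude}
Let $W=A-\E A$ and $\varepsilon=26\,d^{-1/10}$. With probability at least $1-4/n$,
\[
x^TWx\le\varepsilon\sum_i(d_i+d)\,x_i^2\qquad\text{for all }x\in\R^n .
\]
\end{lem}

\begin{lem}\label{lm:low}
Let $S=\{i\colon d_i\le bd\}$. With probability $1-O(n^{-1/4})$, we have $p|S|\le1$, and no two vertices of $S$ are adjacent or have a common neighbor.
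\end{lem}

\begin{proof}[Proof of Lemma \ref{lm:main}]
Assume the conclusions of Lemmas \ref{lm:crude} and \ref{lm:low}. Write a unit vector $x\perp\one$ as $x=u+v$, with $u$ supported on $S$ and $v$ on its complement. As $S$ spans no edge, $u^TAu=0$, and so
\begin{equation}\label{eq:split}
x^TLx=u^TDu+v^T(D-W)v-2v^TAu-v^T(\E A)v .
\end{equation}
We bound the four terms in order. First, $u^TDu\ge\dmin\|u\|^2$. Next put $\eta=(b-a)/2$. Since $d_i>bd$ outside $S$ and $\varepsilon\to0$, Lemma \ref{lm:crude} gives
\[
v^T(D-W)v\ge\sum_{i\notin S}\big((1-\varepsilon)d_i-\varepsilon d\big)v_i^2\ge(a+\eta)\,d\,\|v\|^2 .
\]
The columns of $A$ indexed by $S$ have disjoint supports, so
\[
\|Au\|^2=\sum_{i\in S}d_iu_i^2\le d,\qquad\text{and hence}\qquad v^TAu\le\sqrt d\,\|v\| .
\]
Finally, $\E A=p(\one\one^T-I)$ and $\one^Tv=-\one^Tu$, so
\[
v^T(\E A)v\le p\,(\one^Tu)^2\le p|S|\le1 .
\]
Substituting in \eqref{eq:split} and using $\|u\|^2+\|v\|^2=1$, we obtain
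\begin{align*}
x^TLx&\ge\min\{\dmin,ad\}+\eta d\|v\|^2-2\sqrt d\,\|v\|-1\\
&\ge\min\{\dmin,ad\}-1/\eta-1,
\end{align*}
where the last step completes the square.
\end{proof}

\subsection{An estimate of the minimal degree}

A vertex has degree near $rd$ with probability roughly $e^{-dh(r)}$, and by \eqref{eq:ab} this equals $1/n$ at $r=a$. One therefore expects the minimal degree to be near $ad$. The precise statement, also proved in \ref{proof}, is as follows.

\begin{lem}\label{lm:degree}
Let $\log d\le t\le\sqrt d$. With probability $1-O(e^{-t})$,
\[
\dmin(G_-)\ge ad-O(t)\qquad\text{and}\qquad \dmin(G_+)\le ad+O(t).
\]
\end{lem}

\subsection{Asymptotic analysis of the Fiedler value}

\begin{thm}\label{tm}
Fix $p_0>1$, and let $a(p_0)\in(0,1)$ solve $p_0-1=ap_0(1-\log a)$. Let $\lambda_2$ be the Fiedler value of $G_0(n,m)$ or of $G(n,m)$, where $m=nd/2$ and $d=p_0\log n$. There is a constant $C=C(p_0)$ such that, for all large $n$ and all $\log d\le t\le\sqrt d$,
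\[
P\big(|\lambda_2-a(p_0)\,d|>Ct\big)\le Ce^{-t}.
\]
In particular, taking $t=\sqrt d$, with probability $1-O(e^{-\sqrt{2m/n}})$ we have
\begin{equation}\label{eq:original}
\frac{\lambda_2}{2m/n}=a(p_0)+O\Big(\frac1{\sqrt{2m/n}}\Big).
\end{equation}
\end{thm}

\textbf{Remark.} Estimate \eqref{eq:original} is Theorem 1 of \cite{OXXY}. The choice $t=\log d$ gives $\lambda_2=a(p_0)d+O(\log\log n)$ with probability $1-O(1/\log n)$.

\section{Conclusion}\label{sec:conclusion}

Sampling with and without replacement give the same Fiedler value to leading order, and this can be proved without a sharp bound on the adjacency matrix. Precision is needed only at the vertices of low degree, where the graph is a union of disjoint stars. Elsewhere, the surplus of degree absorbs a crude error. The argument does not reprove the $O(\sqrt d)$ bound of \cite{FO}. It is also purely asymptotic, since $\varepsilon$ in Lemma \ref{lm:crude} decays very slowly. For the behavior of the two schemes at practical sample sizes, we refer to the experiments in \cite{OXXY}.

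\appendix
\section{Proof of Theorem \ref{tm}}\label{proof}

We first record Chernoff's bound in the form we need. If $X\sim B(N,p)$ with $Np=d+O(1)$, and $0<r<1$, then Markov's inequality gives
\begin{equation}\label{eq:chernoff}
P(X\le rd)\le r^{-rd}\,\E r^X\le r^{-rd}e^{-Np(1-r)}=O(e^{-dh(r)}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:crude}]
Write $Q(x)=x^TWx$.

\medskip

\noindent\textbf{Sign vectors.}
Let $\sigma\in\{-1,0,1\}^n$ have $s\ge1$ nonzero entries, and put $\ell=\log(en/s)$ and $\theta=\ell/\sqrt d$. Then $Q(\sigma)/2$ is a sum of $\binom s2$ independent centered variables $\xi=\pm W_{ij}$, each with $|\xi|\le1$ and $\E\xi^2\le p\le d/n$. Since $\theta^k\le\ell^k/d$ for $k\ge2$,
\[
\E e^{\pm\theta\xi}\le1+\frac dn\sum_{k\ge2}\frac{\theta^k}{k!}\le1+\frac{e^\ell}{n}=1+\frac es .
\]
Hence $\E e^{\pm\theta Q(\sigma)/2}\le e^{es/2}$, and Markov's inequality gives
\[
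P\big(|Q(\sigma)|>8s\sqrt d\big)\le2e^{es/2-4s\ell}.
\]
There are $2^s\binom ns\le2^se^{s\ell}$ such vectors, and $2e^{e/2-3}<1/2$. The union bound over all $s$ and $\sigma$ is therefore at most
\[
2\sum_{s=1}^n\Big(2e^{e/2-3}\,\frac{s^3}{n^3}\Big)^s\le2\sum_{s\ge1}2^{-s}\,\frac sn=\frac4n .
\]
From now on, assume that $|Q(\sigma)|\le8s\sqrt d$ for all $s$ and $\sigma$. As $W$ has zero diagonal, $Q$ is affine in each coordinate, so the maximum of $|Q|$ on a coordinate cube is attained at a corner. Thus every $y\in\R^n$ satisfies
\begin{equation}\label{eq:cube}
|Q(y)|\le8\sqrt d\;|\mathrm{supp}\,y|\;\|y\|_\infty^2 .
\end{equation}

\medskip

\noindent\textbf{General vectors.}
Put $K=d^{1/10}$. If the nonzero $|y_i|$ are all within a factor $K^2$ of each other, then $|\mathrm{supp}\,y|\,\|y\|_\infty^2\le K^4\|y\|^2$, and \eqref{eq:cube} gives
\begin{equation}\label{eq:flat}
|Q(y)|\le\frac{8d}K\,\|y\|^2 .
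\end{equation}
Given $x\in\R^n$, say that $i$ has \emph{level} $k\in\Z$ if $K^k\le|x_i|<K^{k+1}$. Let $x^{(k)}$ agree with $x$ on level $k$ and vanish elsewhere. Then
\[
Q(x)=\sum_kQ(x^{(k)}+x^{(k+1)})-\sum_kQ(x^{(k)})+\sum_{(i,j)\in F}W_{ij}x_ix_j ,
\]
where $F$ is the set of ordered pairs whose levels differ by at least two. By \eqref{eq:flat}, the first two sums together contribute at most $(24d/K)\|x\|^2$. On $F$ we have $|x_ix_j|\le(x_i^2+x_j^2)/K$. Since $\sum_j|W_{ij}|\le d_i+d$, the last sum is at most $(2/K)\sum_i(d_i+d)x_i^2$. Adding these bounds proves the lemma, as $\varepsilon=26/K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:low}]
By \eqref{eq:ab}, the bound \eqref{eq:chernoff} is $O(n^{-2/3})$ at $r=b$. Hence $P(p|S|>1)\le p\,\E|S|=O(dn^{-2/3})$.

Now fix a path with $k\in\{1,2\}$ edges in the complete graph. For each of its two ends, count the neighbors in $G_-$ that lie off the path. These counts have law $B(n-k-1,p)$, and they are independent of each other and of the edges of the path. If both ends are in $S$, both counts are at most $bd$. So the expected number of $k$-edge paths in $G_-$ with both ends in $S$ is at most
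\[
n^{k+1}p^k\cdot O(n^{-4/3})=O(d^2n^{-1/3})=O(n^{-1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:degree}]
Let $\gamma=-h'(a)=\log(1/a)>0$. Since $dh(a)=\log n$ and $h''$ is bounded near $a$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
e^{-dh(a+z/d)}=\Theta(e^{\gamma z}/n)\qquad\text{for }z=O(\sqrt d).
\end{equation}
Take $z=-t/\gamma$. By \eqref{eq:chernoff} and a union bound over the vertices, $\dmin(G_-)\ge ad-t/\gamma$ with probability $1-O(e^{-t})$.

For $G_+$, fix a set $U$ of $\lceil n/d\rceil$ vertices. For $i\in U$, let $Y_i$ count the edges from $i$ to the complement of $U$. The $Y_i$ are independent Poisson variables with a common mean $\mu=d+O(1)$. For $k=\lceil ad+3t/\gamma\rceil$, Stirling's formula and \eqref{eq:taylor} give
\[
P(Y_i=k)=\frac{e^{-\mu}\mu^k}{k!}=\Theta\Big(\frac{e^{-dh(k/d)}}{\sqrt d}\Big)=\Theta\Big(\frac{e^{3t}}{n\sqrt d}\Big).
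\]
As $e^t\ge d$, we have $|U|\,P(Y_i=k)=\Omega(e^t)$. So some $Y_i$ equals $k$, except with probability $\exp(-\Omega(e^t))=O(e^{-t})$. Choose the first such $i$. This choice does not depend on the edges inside $U$, so the number $Z$ of those edges at $i$ is Poisson with mean at most $2$. Thus $P(Z>t)\le e^{-t}\,\E e^Z=O(e^{-t})$, and $\dmin(G_+)\le k+t$ with probability $1-O(e^{-t})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm}]
Since $t\le\sqrt{p_0\log n}$, both $d/n$ and $n^{-1/4}$ are $O(e^{-t})$. So \eqref{eq:sandwich} and the conclusions of Lemmas \ref{lm:main} and \ref{lm:degree} hold together with probability $1-O(e^{-t})$. On this event, for $G=G_0(n,m)$ and for $G=G(n,m)$, monotonicity and \eqref{eq:fiedler} give
\[
ad-O(t)\le\lambda_2(G_-)\le\lambda_2(G)\le\frac n{n-1}\,\dmin(G_+)\le ad+O(t).\qedhere
\]
\end{proof}

\end{document}
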